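# THE SPEED OF ADAPTATION ALGORITHMS WITH NEARLY LINEAR MEMORY AND RANDOM ACCESS TO A GAUSSIAN SAMPLE

Claude

*Autonomous unpublished manuscript*

Lower bounds are obtained for the reconstruction of a linear function of m Gaussian inputs, observed in Gaussian noise of fixed variance σ² > 0, when the sample is stored and may be reread in an adaptively chosen order. The algorithm is arbitrary, except that its memory is limited to $m^{1+o(1)}$ bits. For small σ and large m, accuracy 2σ requires at least const · m ln(1/σ)/ln ln(1/σ) readings, whereas 2m readings suffice with unrestricted memory. If the order is predetermined, or is chosen adaptively in pages of growing length, a scalar deterministic model gives an asymptotic lower bound on the error. This bound is attained for every predetermined order. The model is used to compare cyclic reading, random reshuffling and sampling with replacement.

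## 1. Introduction

We study the reconstruction of a vector $c_*\in R^m$ from n stored examples $x_i=(\varphi_i,y_i)$, $y_i=c_*^T\varphi_i+\eta_i$, by algorithms of the form

$$i_k=U_k(w_{k-1}),\qquad w_k=F_k(w_{k-1},x_{i_k}),\qquad c_k=C_k(w_k)\qquad(k=1,2,\ldots).\tag{1}$$

Here $i_k$ is the index of the example read on step k, $c_k$ is the estimate, and the memory state $w_k$ takes at most $2^S$ values. The measurable functions $U_k,F_k,C_k$ are arbitrary and may depend on a random seed independent of the data. The inputs $\varphi_i$ are standard normal vectors, the $\eta_i$ are normal with mean zero and variance σ², and $c_*$ is uniform on the unit sphere. All these quantities are independent.

Derevitskii and Fradkov [1] used continuous models to compare several algorithms for this problem by the number of steps needed to reach a given accuracy. Each of their algorithms stores m numbers. One is the linear algorithm

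$$c_k=c_{k-1}+\gamma_k(y_k-c_{k-1}^T\varphi_k)\varphi_k,\qquad c_0=0.\tag{2}$$

A step of (2) changes the mean square error from d to $(1-2\gamma_k+(m+2)\gamma_k^2)d+m\gamma_k^2\sigma^2$. With the best $\gamma_k$, the level $\varepsilon^2\in[\sigma^2,1]$ is reached within $m(2\ln(1/\varepsilon)+1)+o(m)$ steps. Least squares reaches the level $\sigma^2(1+o(1))$ after 2m readings, but stores a matrix. The question behind such comparisons is whether any algorithm of about the size of (2) can be much faster than (2).

When each example is seen only once, Sharan, Sidford and Valiant [2] proved that subquadratic memory forces order $m\ln\ln(1/\varepsilon)$ steps at high accuracy. This was recently raised to $m\ln(1/\varepsilon)$ [3]. Bounds for several passes in related problems come from communication complexity and use the same order on every pass [4]. For a stored sample with free access, it was asked in [2] whether limited memory causes any nontrivial loss at all. The difficulty is that the algorithm can bring arbitrary groups of examples together, so the sample cannot be divided among parties with separate data.

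We answer this question for nearly linear memory and a fixed noise level. Our method runs the algorithm on a large array of problems that share examples. A memory state is then common to many problems, and its information content per problem becomes negligible.

## 2. A Lower Bound for Unrestricted Access

Throughout, M denotes expectation and Sp the trace. The numbers σ > 0 and τ > 0 are fixed, $m\to\infty$, and

$$K=\lceil\tau m\rceil,\qquad S\le m^{1+o(1)},\qquad \ln n\le m^{o(1)},\tag{3}$$

where K is the number of readings. In particular, (3) allows $m^{o(1)}$ vectors to be stored with $m^{o(1)}$ digits per coordinate.

We say that an algorithm *reads pages of length* $B\le m$ if the sample is divided in advance into groups of B examples, and the algorithm repeatedly chooses a group and reads it through in B steps. For B = 1 this is no restriction. An order is *predetermined* if the indices $i_k$ do not depend on the data.

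**Theorem 1.** There is an absolute constant C with the following property. Let (3) hold, with τ ≥ 1, σ ≤ 1/20 and σ ≤ ε < 1. Suppose that algorithm (1) reads pages of a fixed length B ≥ 1 and that $P\{\|c_K-c_*\|\le\varepsilon\}\ge1/2$ for infinitely many m. Then

$$\ln\frac1\varepsilon\le C\tau\left(1+\frac1B\ln\ln\frac1\sigma\right).\tag{4}$$

The basic inequality is derived in Appendix 1, and Theorem 1 is deduced from it in Appendix 2.\*

**Corollary 1.** Let σ be sufficiently small, and let S and n satisfy (3). For all large m, an algorithm (1) that attains accuracy 2σ with probability at least 1/2 makes at least

$$\mathrm{const}\cdot m\,\frac{\ln(1/\sigma)}{\ln\ln(1/\sigma)}$$

readings, where the constant is positive and absolute.

Thus the advantage of least squares is unbounded as σ decreases. Rereading, selection of examples and nonlinear processing together can improve on the step count of (2) by at most a factor of order ln ln(1/σ).

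**Remark 1.** The results of [2, 3] allow much more memory than (3), and noise that is exponentially small or absent. Theorem 1 does not contain them. Its new feature is free access to the sample. We do not prove it for σ = 0 or for memory $m^{1+a}$ with an arbitrary a < 1, and we do not know whether the iterated logarithm can be removed when B = 1.

\* Cutting a computation into segments and fixing the inputs read in each is standard for branching programs [5]. The copying of inputs is related to the method of Babai, Nisan and Szegedy [6]. The idea of making one message serve many problems is taken from Viola and Wigderson [7]. The use of a weak extra observation to reduce a conditional covariance is also known [8].

## 3. The Deterministic Model

Put $f(r)=r/(1+\sigma^2r)$. With any sequence of indices $i_1,i_2,\ldots$ we associate the recursion

$$r_0=1,\qquad r_k=1+\frac1m\sum_i f(r_{\lambda(i,k)-1}).\tag{5}$$

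The sum runs over the examples read in the first k steps, and λ(i,k) is the last of these steps on which example i was read. Each example therefore contributes according to the precision available at its latest reading. A new reading replaces its old contribution.

The function f is increasing and has Lipschitz constant 1. By induction, $r_k$ is nondecreasing and $r_k\le1+k/(m\sigma^2)$.

**Theorem 2.** Let (3) hold. Suppose that the order is predetermined, or that the algorithm reads adaptively chosen pages whose length B tends to infinity with m, however slowly. Let $r_K$ be computed from (5) along the indices actually read. Then, for every ε > 0,

$$P\{\|c_K-c_*\|^2\ge 1/r_K-\varepsilon\}\to1.\tag{6}$$

The proof is given in Appendix 3.

**Theorem 3.** Let σ, τ, ε > 0 be fixed and $K=\lceil\tau m\rceil$. For every predetermined order there is an algorithm (1), using this order and $S=O(m\ln m)$ bits, for which

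$$P\{\|c_K-c_*\|^2\le 1/r_K+\varepsilon\}\to1.\tag{7}$$

The algorithm and the proof are given in Appendix 4.†

**Corollary 2.** Under (3), cyclic reading is asymptotically optimal among all the methods of access admitted in Theorem 2.

Indeed, the steps λ(i,k) are distinct and there are at most n of them. For the cyclic order they are the latest possible. Since f and $r_k$ are monotone, induction on k shows that the cyclic order maximizes every $r_k$.

† The algorithm is an incremental form of approximate message passing, analyzed by Gaussian conditioning as in [9]. A one-pass form was studied in [10]. Optimality of message passing within a class of first-order methods was proved in [11]. Theorem 2 places no condition on the form of the update.

## 4. Application of the Model to the Comparison of Reading Orders

Let $n/m\to\alpha$, and measure time by t = k/m. For each order below, the fraction of readings near time u that have not been repeated by time t tends in probability to a limit ψ(u,t). By Gronwall's inequality, the solution of (5) then tends to the solution of

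$$r(t)=1+\int_0^t\psi(u,t)f(r(u))\,du.\tag{8}$$

If only new examples are read, then ψ = 1 and $dr/dt=f(r)$. The square error d is reached at time $\ln(1/d)+\sigma^2(1/d-1)$. Algorithm (2) with its best steps takes the same time, so it is optimal under (3), including the constant.

For cyclic reading,

$$r(t)=1+\int_{\max(0,\,t-\alpha)}^t f(r(u))\,du.\tag{9}$$

For sampling with replacement, $\psi(u,t)=e^{-(t-u)/\alpha}$, and hence

$$dr/dt=f(r)-(r-1)/\alpha.\tag{10}$$

If the sample is reshuffled before each pass, the contributions of the preceding pass are removed at a constant rate:

$$dr/dt=f(r)-(r(j\alpha)-1)/\alpha,\qquad j\alpha<t<(j+1)\alpha.\tag{11}$$

To compare the three orders, let α > 1 and let σ → 0 in these equations, so that f(r) = r. The least square error 1/r(t) then decreases exponentially. Its exponents for (9), (11) and (10) are, respectively,

$$\nu_{\rm cyc}=1-e^{-\alpha\nu_{\rm cyc}}>0,\qquad \nu_{\rm resh}=\frac1\alpha\ln\left(e^\alpha-\frac{e^\alpha-1}{\alpha}\right),\qquad \nu_{\rm repl}=1-\frac1\alpha.$$

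At α = 2 they are approximately 0.80, 0.72 and 0.50. As α decreases to 1, their ratio tends to 2 : (e − 1) : 1. By Theorems 2 and 3, this compares the best algorithms satisfying (3) for each of the three orders.

## APPENDIX 1

We write θ for $c_*$. It suffices to treat deterministic algorithms, since for each m we may fix a most favorable seed.

Renumber the pages in the order in which they are first opened. The table needed for this occupies $m^{1+o(1)}$ bits. The law of the computation is unchanged, because the examples are independent and identically distributed given θ. Adding unused examples if necessary, we may thus assume $K\le n\le K+m$. A predetermined order is renumbered in the same way.

Fix an integer T > τ, and put δ = τ/T and $h=\ln(e(\tau+2)/\delta)$. Divide the steps into T consecutive segments of length at most $b=\lceil K/T\rceil$. Let $A_t$ be the set of indices read in segment t, and let $\pi_i=\{t:i\in A_t\}$. Denote by H the entropy of $\mathcal A=(A_1,\ldots,A_T)$.

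For a predetermined order H = 0. Otherwise $A_t$ consists of at most b/B pages and at most two parts of pages. Counting such sets gives

$$H\le\tau hm/B+o(m).\tag{A.1}$$

The norm of a standard normal b × m matrix exceeds $\sqrt m+\sqrt b+u$ with probability at most $e^{-u^2/2}$ [12]. Put $\varkappa=(1+3\sqrt{\delta h})^2$. A union bound shows that, outside an event of exponentially small probability,

$$\sum_{i\in A}(\varphi_i^Tv)^2\le\varkappa m\|v\|^2\quad\text{for all } v \text{ and all } |A|\le b.\tag{A.2}$$

**The array of problems.** Put $N=\lceil(S/m+\ln m)\ln m\rceil$ and $\Omega_t=\{1,\ldots,N\}^t$, so that $|\Omega_T|=m^{o(1)}$. We construct arrays $Z_t$ and increasing σ-algebras $\mathcal F_t$.

The array $Z_t$ contains a problem $(\theta^\omega,x_1^\omega,\ldots,x_n^\omega)$ for each $\omega\in\Omega_t$. Two problems share their copy of example i when their indices agree in all coordinates outside $\pi_i$. A shared copy is listed in $Z_t$ only once. The array $Z_0$ is the original problem, $\mathcal F_0$ is generated by $\mathcal A$, and $\mu_0=0$.

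Given $Z_{t-1}$, let $X_t$ consist of all its copies of the examples in $A_t$, and let $W_t$ be the rest of the array. Let Θ be the vector formed by all its $\theta^\omega$. Perform three operations.

1. Observe $Y=\sqrt u\,\Theta+\zeta$, where ζ is an independent standard normal vector. Let $\mathcal G_t$ be generated by $\mathcal F_{t-1},X_t,Y$.
2. For each $\omega\in\Omega_{t-1}$, let $\mu_t^\omega$ be $M\{\theta^\omega|\mathcal G_t\}$ with its coordinates rounded toward zero to multiples of $m^{-3}$. Form $\mathcal F_t$ by adjoining to $\mathcal F_{t-1}$ these vectors and the state of the algorithm in each problem at the end of segment t.
3. Keep $X_t$, and replace $W_t$ by N replicas drawn independently from its conditional law given $\mathcal G_t$. The result is $Z_t$, and the number of the replica is the new coordinate of ω.

The state at the end of segment t is determined by the preceding state and the examples in $A_t$. Hence $\mathcal F_t\subset\mathcal G_t$.

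Each replica, together with $\mathcal G_t$, has the same law as the original. It follows that every problem has the original distribution, its computation has the pattern $\mathcal A$, and its states are those recorded. Likewise, the joint law of $Z_t$ and $\mathcal F_t$ is reproduced in any later array when the later coordinates are fixed. We use this below without comment, and regard a quantity indexed by $\Omega_t$ as indexed also by the later sets.

It remains to choose u. Let Σ be the conditional covariance of Θ given $\mathcal G_t$. For a Gaussian observation one has $\frac d{du}M\operatorname{Sp}\Sigma=-M\operatorname{Sp}\Sigma^2$ (see [8]). Since $\operatorname{Sp}\Sigma\le|\Omega_{t-1}|$, there is a number $u\le\sqrt m$ for which

$$M\operatorname{Sp}\Sigma^2\le|\Omega_{t-1}|/\sqrt m.\tag{A.3}$$

Let Q be the product measure under which each $\theta^\omega$ is uniform on the sphere, each listed input is standard normal, and each listed y is normal with mean zero and variance m. For a part Z of an array, $D(Z|\mathcal F)$ denotes the mean relative entropy of its conditional law given $\mathcal F$ with respect to Q. Put

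$$E_t=D(Z_t|\mathcal F_t)/|\Omega_t|,\qquad E_t'=D(X_t|\mathcal F_{t-1})/|\Omega_{t-1}|.$$

**Lemma 1.** We have $E_T+\sum_{t=1}^TE_t'\le\frac n2\left(\ln\frac m{\sigma^2}-1\right)+H+o(m)$.

**Proof.** Direct calculation gives $E_0=\frac n2(\ln(m/\sigma^2)-1)+H+O(1)$. By the chain rule and convexity,

$$D(Z_t|\mathcal F_t)\le D(X_t|\mathcal F_t)+N\,D(W_t|\mathcal G_t).$$

Conditioning on a further variable increases D by the corresponding mutual information. The variables adjoined in operation 2 have entropy at most $|\Omega_{t-1}|(S+O(m\ln m))$. The observation Y carries information at most $u|\Omega_{t-1}|/2$. Also,

$$D(W_t|X_t,\mathcal F_{t-1})=|\Omega_{t-1}|(E_{t-1}-E_t').$$

Consequently,

$$E_t\le E_{t-1}-E_t'+\sqrt m+\frac{E_t'+S+O(m\ln m)}N.$$

By induction $0\le E_t'\le E_{t-1}=O(m\ln m)$, so the fraction is o(m). Summation over t proves the lemma.

We write $a\simeq a'$ if $M|a-a'|$ is bounded by a fixed negative power of m. This relation survives multiplication by any fixed power of $|\Omega_T|$. A matrix indexed by $\Omega_t$ is extended to later index sets by taking its tensor product with the identity.

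**Lemma 2.** There are $\mathcal F_t$-measurable matrices $G_t$, indexed by $\Omega_{t-1}$ for t ≥ 1, such that $I=G_0\ge G_1\ge\cdots\ge G_T\ge0$ and the following holds. If s ≤ t and $\omega,\omega'\in\Omega_t$ agree in the coordinates s + 1, …, t, then

$$\begin{aligned}(\theta^\omega-\mu_s^\omega)^T(\theta^{\omega'}-\mu_s^{\omega'})&\simeq G_s(\omega,\omega'),\\ (\mu_t^\omega-\mu_s^\omega)^T(\mu_t^{\omega'}-\mu_s^{\omega'})&\simeq(G_s-G_t)(\omega,\omega').\end{aligned}\tag{A.4}$$

Moreover, with $d_t^\omega=G_t(\omega,\omega)$, we have $\|c_K^\omega-\theta^\omega\|^2\ge d_T^\omega-o(1)$ in probability.

**Proof.** By (A.3), every $\mathcal G_t$-measurable vector v with $\|v\|\le2$ satisfies

$$(\theta^\omega-\mu_t^\omega)^Tv\simeq0.\tag{A.5}$$

Two vectors $\theta^\omega-\mu_t^\omega$ from different replicas are conditionally independent. Up to rounding, their scalar product has mean square at most $M\operatorname{Sp}\Sigma^2$, so it too is ≃ 0.

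Put $G_0'=1$, and obtain $G_t'$ by subtracting from $G_{t-1}'$ the Gram matrix of the vectors $\mu_t^\omega-\mu_{t-1}^\omega$, $\omega\in\Omega_{t-1}$. The two preceding facts give, by induction, the first relation of (A.4) for $G'$. The second follows from (A.5) and the decomposition $\theta-\mu_s=(\theta-\mu_t)+(\mu_t-\mu_s)$.

The errors here are at most $m^{-1/8+o(1)}$ in mean, and Gram matrices are nonnegative. Hence $G_T'\ge-m^{-1/20}I$ except with polynomially small probability. Put $G_t=(G_t'+m^{-1/20}I)/(1+m^{-1/20})$ as long as this matrix is nonnegative, and $G_t=G_{t-1}$ afterwards. Then (A.4) still holds.

Finally, the projection of $c_K^\omega$ onto the unit ball is $\mathcal G_T$-measurable and is no farther from $\theta^\omega$ than $c_K^\omega$ is. The last assertion now follows from (A.5). The lemma is proved.

Let ⟨·⟩ denote the average over $\omega\in\Omega_T$, and put $\operatorname{ld}X=|\Omega_T|^{-1}\ln\det X$. For $\pi\subset\{1,\ldots,T\}$, let $X^\pi$ be the block-diagonal matrix that keeps $X(\omega,\omega')$ when ω and ω′ agree outside π and is zero elsewhere.

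If $\pi_i=\{t_1<\cdots<t_j\}$, we call the pairs

$$(-1,t_1-1),\ (t_1,t_2-1),\ \ldots,\ (t_{j-1},t_j-1),\ (t_j,T+1)$$

the *gaps* of example i. An unread example has the single gap (−1, T + 1). Put $G_{-1}=(m+1)I$ and $G_{T+1}=0$.

**Lemma 3.** Fix $\varepsilon_0>0$, and let $p_t^\omega\ge\varepsilon_0$ ($0\le t<T$, $\omega\in\Omega_t$) be $\mathcal F_t$-measurable. Let $\Lambda_t$ be the diagonal matrix with entries $(\sigma^2+p_t^\omega)^{-1}$, and let $\Lambda_{T+1}=\sigma^{-2}I$. Put

$$V_i=\sum_{\text{gaps }(s,t)\text{ of }i}\operatorname{ld}\left(I+\Lambda_t(G_s-G_t)^{\pi_i}\right)-\ln\frac m{\sigma^2}.$$

Then

$$M\left\{\left\langle\ln\frac1{d_T+\varepsilon_0}\right\rangle-\varkappa\sum_{t=1}^T\left\langle\frac{d_{t-1}-d_t}{p_{t-1}}\right\rangle+\frac1m\sum_iV_i\right\}\le\frac{2H}m+o(1).\tag{A.6}$$

**Proof.** We bound the left side of Lemma 1 from below. Since Q is a product measure, $D(X_{t+1}|\mathcal F_t)$ is at least the sum of $D(x|\mathcal F_t)$ over the copies x in $X_{t+1}$. Likewise,

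$$D(Z_T|\mathcal F_T)\ge\sum_\omega D(\theta^\omega|\mathcal F_T)+\sum_xD(x|\Theta,\mathcal F_T).$$

To each term we apply the variational inequality $D\ge Mg-M\ln M_Qe^g$.

*The unknown vectors.* A ball of radius a contains at most the fraction $a^{m-1}$ of the unit sphere, by monotonicity of the surface area of convex bodies. Hence $M_Q\|\theta-\mu\|^{2-m}\le m$ for every μ. Taking $g=(2-m)\ln\|\theta^\omega-\mu_T^\omega\|$ and using (A.4), we get

$$2D(\theta^\omega|\mathcal F_T)\ge mM\ln\frac1{d_T^\omega+\varepsilon_0}-o(m).\tag{A.7}$$

*The examples.* Fix i. In each problem put $\rho_t=\varphi_i^T\mu_t-y_i$ for 0 ≤ t ≤ T, and put $\rho_{-1}=0$, $\rho_{T+1}=\varphi_i^T\theta-y_i$. A gap (s,t) with t < T corresponds to the copies of example i in $X_{t+1}$. The last gap corresponds to its copies in $Z_T$.

Consider one such copy x and the problems that share it. Given the conditioning variables, the quantities $\rho_t^\omega-\rho_s^\omega$ are linear forms in x. Under Q they are centered normal. By (A.4), their covariance matrix Γ is ≃ the corresponding block of $(G_s-G_t)^{\pi_i}$. For the first gap the block has a single element, and this accounts for the definition of $G_{-1}$.

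Take $g=-\frac12\sum_\omega\Lambda_t(\omega,\omega)(\rho_t^\omega-\rho_s^\omega)^2$. Then $-2\ln M_Qe^g=\ln\det(I+\Lambda_t\Gamma)$ on this block. This function of Γ ≥ 0 is $\sigma^{-2}$-Lipschitz in the trace norm. Summing over copies and gaps, we find that the examples contribute to $2(E_T+\sum E_t')$ at least

$$n\ln\frac m{\sigma^2}+M\sum_iV_i-M\sum_i\sum_{(s,t)}\left\langle\Lambda_t(\omega,\omega)(\rho_t-\rho_s)^2\right\rangle-o(m).\tag{A.8}$$

*The quadratic terms.* For a gap (s, t − 1) followed by a reading in segment t, the Cauchy inequality gives

$$\frac{(\rho_{t-1}-\rho_s)^2}{\sigma^2+p_{t-1}}\le\frac{(\rho_t-\rho_s)^2}{\sigma^2}+\frac{(\rho_t-\rho_{t-1})^2}{p_{t-1}}.\tag{A.9}$$

When $i\in A_t$, the variable $\rho_s$ is $\mathcal G_t$-measurable, and $\rho_t=M\{\rho_{T+1}|\mathcal G_t\}$ up to rounding. Therefore, conditionally on $\mathcal A$ and up to rounding,

$$M(\rho_{T+1}-\rho_s)^2=M(\rho_t-\rho_s)^2+M(\rho_{T+1}-\rho_t)^2.$$

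The first terms on the right of (A.9), together with the term of the last gap, thus have total mean $\sigma^{-2}M\rho_{T+1}^2+o(1)=1+o(1)$ for each i.

By (A.2) and (A.4), the second terms, summed over $i\in A_t$, have mean at most $\varkappa mM\{(d_{t-1}-d_t)/p_{t-1}\}+o(m)$.

Substitute these estimates, (A.7) and (A.8) into Lemma 1. The terms $n(\ln(m/\sigma^2)-1)$ cancel, and (A.6) remains.

## APPENDIX 2

Put $L=\ln(1+\sigma^{-2})$ and $\ell_t=-\langle\ln(\sigma^2+d_t)\rangle$. The matrices $G_t$ need not be nearly diagonal. The next lemma shows that their blocks belonging to most examples are.

**Lemma 4.** For 0 ≤ t ≤ T, the numbers $\Delta_{i,t}=-\operatorname{ld}(\sigma^2I+G_t^{\pi_i})-\ell_t$ are nonnegative, and $\sum_i\Delta_{i,t}\le bL(1+L)$.

**Proof.** Let X be the matrix $\sigma^2I+G_t$ normalized to have unit diagonal. The eigenvalues of every $X^\pi$ lie in $[e^{-L},e^L]$ and have mean 1. Put $\Psi(\pi)=|\Omega_T|^{-1}\operatorname{Sp}X^\pi\ln X^\pi$, so that $\Psi(\emptyset)=0$ and $\Psi\le L$.

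The number $\Delta_{i,t}$ is the mean of $\lambda-1-\ln\lambda$ over the eigenvalues λ of $X^{\pi_i}$, and $\Psi(\pi_i)$ is the mean of $\lambda\ln\lambda-\lambda+1$. For $\lambda\ge e^{-L}$,

$$0\le\lambda-1-\ln\lambda\le(1+L)(\lambda\ln\lambda-\lambda+1).$$

For λ ≥ 1 this follows by comparing second derivatives. For $\lambda=e^{-u}$, with 1 + u in place of 1 + L, it is equivalent to $1+u+u^2/2\le e^u$. Hence $\Delta_{i,t}\le(1+L)\Psi(\pi_i)$.

We use Lindblad's theorem [13]: for positive definite matrices of equal trace, the nonnegative quantity $\operatorname{Sp}X(\ln X-\ln X')$ does not increase when both matrices are replaced by their block-diagonal parts for a common partition.

Write [s] = {1, …, s}. The difference $\Psi([s])-\Psi([s-1])$ is this quantity for the pair $X^{[s]},X^{[s-1]}$, divided by $|\Omega_T|$. Since $(X^{[s]})^\pi=X^{\pi\cap[s]}$, we obtain

$$\Psi(\pi)=\sum_{s\in\pi}\left[\Psi(\pi\cap[s])-\Psi(\pi\cap[s-1])\right]\le\sum_{s\in\pi}\left[\Psi([s])-\Psi([s-1])\right].$$

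Each s belongs to at most b of the sets $\pi_i$. Thus $\sum_i\Psi(\pi_i)\le b\Psi([T])\le bL$, which proves the lemma.

**Proof of Theorem 1.** By adding idle readings we may take τ to be an integer. We may also assume τ ≤ L, since otherwise (4) is evident.

Put $T=4\tau\lceil C_0L^2\rceil$, where the absolute constant $C_0\ge1$ is so large that $\varkappa\le2$. Then $h\le\mathrm{const}\cdot\ln L$. Combine the segments into 4τ equal consecutive *windows*. At most m/4 + O(1) examples are read in each window.

Apply Lemma 3 with $\varepsilon_0=\sigma^2$ and $p_t=4(\sigma^2+d_t)$. The first term of (A.6) is $\ell_T$. The subtracted sum is at most $(\ell_T-\ell_0)/2$, because $1-a\le\ln(1/a)$.

Let (s,t) be a gap with t < T, and put $X=\Lambda_t^{-1}+(G_s-G_t)^{\pi_i}$. Since $X\ge\Lambda_t^{-1}$, concavity of ln det gives

$$\operatorname{ld}(\sigma^2I+G_s^{\pi_i})\le\operatorname{ld}(X+G_t^{\pi_i})\le\operatorname{ld}X+\frac{\operatorname{Sp}\Lambda_tG_t}{|\Omega_T|}\le\operatorname{ld}X+\frac14.$$

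Also $\operatorname{ld}\Lambda_t\ge\ell_t-\ln5$. The term of this gap in $V_i$ is therefore at least

$$\operatorname{ld}(\sigma^2I+G_s^{\pi_i})+\ell_t-2.$$

The term of the last gap equals $\operatorname{ld}(\sigma^2I+G_s^{\pi_i})-\ln\sigma^2$. For s = −1 we have $\operatorname{ld}(\sigma^2I+G_s^{\pi_i})\ge\ln m$.

All gap terms are nonnegative, so we may discard those between two readings in the same window. Write a window as $t_-<t\le t_+$. Monotonicity of $G_t$ then gives

$$V_i\ge-\sum\left(\ell_{t_+}-\ell_{t_-}+\Delta_{i,t_+}+2\right),$$

where the sum runs over the windows in which i is read. Summing over i and using Lemma 4, we get

$$\frac1m\sum_iV_i\ge-\frac14(\ell_T-\ell_0)-4\tau\delta L(1+L)-2\tau-o(1).$$

Here $\delta L(1+L)\le1$ and $\ell_0\ge-1$. Thus (A.6) and (A.1) yield

$$M\ell_T\le\mathrm{const}\cdot\tau(1+B^{-1}\ln L)+o(1).$$

On the other hand, by Lemma 2 we have $d_T^\omega\le2\varepsilon^2$ with probability at least 1/2 − o(1), along the given values of m. Hence $M\ell_T\ge\ln(1/\varepsilon)-\mathrm{const}-o(1)$. The two estimates give (4).

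## APPENDIX 3

**Proof of Theorem 2.** By (A.1), H = o(m) for each fixed T. We let $m\to\infty$ first and then $T\to\infty$. Constants implied by O depend only on σ and τ.

Apply Lemma 3 with

$$\varepsilon_0=\delta,\qquad p_t=(1+\beta\chi_t)(d_t+\delta).$$

The number $\beta\in(0,1)$ and the $\mathcal F_t$-measurable variables $\chi_t^\omega\in\{0,1\}$ will be chosen below.

*Removal of the off-diagonal entries.* If X ≥ I has diagonal part $X_0$, Taylor's formula gives

$$\ln\det X\ge\ln\det X_0-\tfrac12\operatorname{Sp}(X-X_0)^2.$$

Indeed, the first derivative vanishes at $X_0$, and the segment joining the two matrices stays above I. We apply this to $X=I+\Lambda_t^{1/2}(G_s-G_t)^{\pi_i}\Lambda_t^{1/2}$. For a first gap this matrix is already diagonal.

Put $q=\lceil\log_2(T+1)\rceil+1$. The other gaps of one example define disjoint intervals (s,t] in (0, T + 1], each a union of at most 2q dyadic intervals. Hence, for ω ≠ ω′,

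$$\sum_{\text{these gaps}}(G_s-G_t)(\omega,\omega')^2\le2q\sum_{\text{dyadic }(s,t]}(G_s-G_t)(\omega,\omega')^2.$$

The indices ω and ω′ differ in some coordinate a. Their entry is therefore retained only for examples in $A_a$, of which there are at most b.

Further, $\operatorname{Sp}(G_s-G_t)^2\le\operatorname{Sp}(G_s-G_t)$, and these traces sum to at most $|\Omega_T|$ over each dyadic level. Replacing all the matrices by their diagonal parts thus changes $m^{-1}\sum_iV_i$ by at most $O(\delta q^2)$.

*The scalar inequality.* Suppress ω. Put $J_t=1/(\sigma^2+d_t)$ for −1 ≤ t ≤ T + 1, and put $p_{T+1}=0$. By concavity of the logarithm, the diagonal term of a gap is

$$\ln\frac{J_t}{J_s}+\ln\frac{1+(p_t-d_t)J_s}{1+(p_t-d_t)J_t}\ge\ln\frac{J_t}{J_s}-(p_t-d_t)(J_t-J_s).$$

Over the gaps of example i, the terms $\ln(J_t/J_s)$ sum to at least

$$\ln\frac m{\sigma^2}-\sum_{t\in\pi_i}\ln\frac{J_t}{J_{t-1}}.$$

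The subtracted quantities, summed over i, do not exceed bL.

Let s(i,t) be the last segment before t in which i was read, or −1 if there is none. Introduce

$$R_t=\frac1{d_t+\delta},\qquad \xi_t=1-\frac{R_{t-1}}{R_t},\qquad j_t=\frac1m\sum_{i\in A_t}(J_{t-1}-J_{s(i,t)}).$$

The variables $j_t\ge0$ are $\mathcal F_{t-1}$-measurable, and $\sum j_t=O(1)$. We have shown that

$$\frac1m\sum_iV_i\ge-\beta\sum_t\langle\chi_{t-1}j_t/R_{t-1}\rangle-O(\delta q^2).$$

For the other terms of (A.6) we use

$$\ln R_T\ge-\delta+\sum_t(\xi_t+\xi_t^2/2),\qquad \frac{d_{t-1}-d_t}{p_{t-1}}=\xi_t-\frac{\beta\chi_{t-1}}{1+\beta}\xi_t,\qquad\sum_t\xi_t\le\ln\frac2\delta.$$

The sums $\sum\xi_t$ cancel up to the factor $\varkappa-1$. For large m we obtain

$$M\left\langle\frac12\sum_t\xi_t^2+\frac\beta{1+\beta}\sum_t\chi_{t-1}\left(\xi_t-\frac{(1+\beta)j_t}{R_{t-1}}\right)\right\rangle\le\Delta.\tag{A.10}$$

Here $\Delta=O(\delta q^2+(\varkappa-1)\ln(2/\delta))$ does not depend on β or χ, and tends to zero as $T\to\infty$.

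Put $\beta=\sqrt\Delta$ and $\bar\xi_t=M\{\xi_t|\mathcal F_{t-1}\}$. Let $\chi_{t-1}$ be the indicator of the inequality $\bar\xi_t>(1+\beta)j_t/R_{t-1}$. For an independently and uniformly chosen ω, (A.10) gives

$$M\sum_t\xi_t^2\le2\Delta,\qquad M\sum_t\left(\bar\xi_t-\frac{(1+\beta)j_t}{R_{t-1}}\right)_+\le2\sqrt\Delta.\tag{A.11}$$

*Comparison with the model.* Put $\bar R=3+\tau/\sigma^2$, so that $r_K\le\bar R-1$ for large m. Let $t_*$ be the first t with $R_t>\bar R$, or T if there is none. We have the identity

$$R_t-R_{t-1}=R_{t-1}\bar\xi_t+R_{t-1}(\xi_t-\bar\xi_t)+R_t\xi_t^2.$$

The middle terms, stopped at $t_*$, form a martingale with second moment at most $2\bar R^2\Delta$. If $\sum\xi_t^2\le1/4$, then $R_t\le2\bar R$ for $t\le t_*$. Also $J_t\le f(R_t)+\delta/\sigma^4$.

Let l(i,t) be the last of the segments 1, …, t in which i was read. Since $J_t$ is nondecreasing, telescoping gives $\sum_{s\le t}j_s\le m^{-1}\sum_iJ_{l(i,t)-1}$.

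Fix ε′ > 0. By (A.11) and the inequalities of Markov and Doob, with probability tending to one in our order of limits,

$$R_t\le1+\varepsilon'+\frac1m\sum_if(R_{l(i,t)-1})\quad\text{for all }t\le t_*.$$

Let $k_t$ be the last step of segment t, with $k_0=0$. Compute (5) along the indices read in problem ω. This computation has the pattern $\mathcal A$, so

$$r_{k_t}\ge1+\frac1m\sum_if(r_{k_{l(i,t)-1}}).$$

Subtracting, we find

$$(R_t-r_{k_t})_+\le\varepsilon'+\frac bm\sum_{s<t}(R_s-r_{k_s})_+.$$

Hence $R_t\le r_{k_t}+\varepsilon'e^{\tau+1}$ for $t\le t_*$. For small ε′ this excludes $R_{t_*}>\bar R$. Therefore $t_*=T$ and $d_T\ge1/r_K-\varepsilon'e^{\tau+1}-\delta$.

Problem ω has the original distribution, so the last assertion of Lemma 2 gives (6).

## APPENDIX 4

**Proof of Theorem 3.** We keep the segments and the notation l(i,t), and again take n = O(m). Sums over i run over the examples already read. Now define deterministic numbers by

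$$R_0=1,\qquad R_t=1+\frac1m\sum_if(R_{l(i,t)-1}),\qquad a_t=\sqrt{R_t-R_{t-1}}.$$

Moving every argument of f in (5) back to the beginning of its segment changes the right side by at most $(b/m)r_K$. Gronwall's inequality therefore gives $|R_T-r_K|=O(\delta)$. It suffices to attain the square error $1/R_T+o(1)$.

Start with $v_0=0$ and $g_i=0$. At the first reading of example i in segment t, make the replacement

$$g_i\leftarrow f(R_{t-1})\left(y_i-\varphi_i^Tv_{t-1}+g_i/R_{t-1}\right)$$

and correct the stored sum $\sum g_i\varphi_i$. At the end of the segment put

$$R_tv_t=\frac1m\sum_ig_i\varphi_i+\frac1m\sum_if(R_{l(i,t)-1})\,v_{l(i,t)-1}.\tag{A.12}$$

The output is $v_T$. The algorithm stores O(m) numbers. The matrix Φ with rows $\varphi_i^T$ has norm $O(\sqrt m)$ with probability tending to one. Hence rounding to O(ln m) digits changes the output by o(1).

Passing to a subsequence, we may assume that each $a_t$ converges. Below we omit errors that are o(1) in probability for vectors in $R^m$, and $o(\sqrt m)$ for vectors in $R^n$. Terms with $a_s\to0$ are omitted too.

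Let z = Φθ and $\Xi=\Phi(I-\theta\theta^T)$. Given θ, the matrix Ξ is independent of z and of the noise vector η. Denote by g(t) the vector of the $g_i$ after segment t. We show by induction that

$$R_tv_t=(R_t-1)\theta+\sum_{s\le t}a_se_s,\qquad R_t\Phi v_t-g(t)=(R_t-1)z+\sum_{s\le t}a_s\zeta_s.\tag{A.13}$$

Here the $e_s$ are orthonormal and orthogonal to θ, and the $\zeta_s$ are standard normal vectors, independent of each other and of z and η.

Suppose (A.13) holds before time t. Then g(t) may be replaced by the vector $\bar g(t)$ with entries $\gamma_i(l(i,t)-1)$, and zero for unread examples, where

$$\gamma(s)=f(R_s)\left[\eta+\frac1{R_s}\Big(z-\sum_{u\le s}a_u\zeta_u\Big)\right].$$

For s ≤ s′ we have $M\gamma_i(s)\gamma_i(s')=f(R_s)$. By the law of large numbers, the vectors $(\bar g(s)-\bar g(s-1))/\sqrt m$, s ≤ t, are asymptotically orthogonal with lengths $a_s$. Let $q_s$ be the result of orthonormalizing them in order.

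So far only $\Xi^Tq_s$ and $\Xi e_s$, s < t, have been exposed. The component of $\Xi^Tq_t$ orthogonal to the earlier $e_s$ is therefore standard normal in a space of dimension m − O(1). Let $e_t$ be its direction.

Then $q_s^T\Xi e_t=0$ for s < t, and $q_t^T\Xi e_t=\sqrt m(1+o(1))$. The component of $\Xi e_t$ orthogonal to all these $q_s$ is a new standard normal vector. Thus $\Xi e_t=\sqrt m\,q_t+\zeta_t$, with $\zeta_t$ as required.

Put $u_i=f(R_{l(i,t)-1})/R_{l(i,t)-1}$. The vector $m^{-1}\Phi^T\bar g(t)$ lies in the span of θ and the $e_s$. By the law of large numbers, its coordinates are

$$\frac{z^T\bar g(t)}m=\frac1m\sum_iu_i,\qquad \frac{(\Xi e_s)^T\bar g(t)}m=a_s-\frac{a_s}m\sum_{i:\,l(i,t)>s}u_i.$$

By the induction hypothesis, the second sum in (A.12) cancels the last term and raises the coefficient of θ to $R_t-1$. This proves the first relation of (A.13). Multiplication by Φ gives the second, since $\bar g(t)=\sqrt m\sum_{s\le t}a_sq_s$.

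Finally, (A.13) gives

$$\|v_T-\theta\|^2=\frac{1+\sum_sa_s^2}{R_T^2}+o(1)=\frac1{R_T}+o(1),$$

and the theorem is proved.

## LITERATURE CITED

1. D. P. Derevitskii and A. L. Fradkov, "Two models for analyzing the dynamics of adaptation algorithms," Avtomat. i Telemekhan., No. 1, 67–75 (1974).
2. V. Sharan, A. Sidford, and G. Valiant, "Memory-sample tradeoffs for linear regression with small error," Proc. 51st ACM STOC (2019); arXiv:1904.08544, Section 1.1.
3. OpenAI, "Memory and precision in noiseless Gaussian regression" and "Subsphere methods for memory-sample lower bounds in noiseless Gaussian regression," preprints, github.com/openai/math (2026).
4. R. Dudeja and D. Hsu, "Statistical-computational trade-offs in tensor PCA and related problems via communication complexity," arXiv:2204.07526.
5. P. Beame, T. S. Jayram, and M. Saks, "Time-space tradeoffs for branching programs," J. Comput. System Sci., 63 (2001).
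6. L. Babai, N. Nisan, and M. Szegedy, "Multiparty protocols, pseudorandom generators for logspace, and time-space trade-offs," J. Comput. System Sci., 45 (1992).
7. E. Viola and A. Wigderson, "One-way multiparty communication lower bound for pointer jumping with applications," Combinatorica, 29 (2009).
8. A. El Alaoui and A. Montanari, "An information-theoretic view of stochastic localization," IEEE Trans. Inform. Theory, 68 (2022).
9. M. Bayati and A. Montanari, "The dynamics of message passing on dense graphs, with applications to compressed sensing," IEEE Trans. Inform. Theory, 57 (2011).
10. A. Manoel, F. Krzakala, E. W. Tramel, and L. Zdeborová, "Streaming Bayesian inference: theoretical limits and mini-batch approximate message-passing," arXiv:1706.00705.
11. M. Celentano, A. Montanari, and Y. Wu, "The estimation error of general first order methods," arXiv:2002.12903.
12. K. R. Davidson and S. J. Szarek, "Local operator theory, random matrices and Banach spaces," in: Handbook of the Geometry of Banach Spaces, Vol. 1, North-Holland (2001).
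13. G. Lindblad, "Expectations and entropy inequalities for finite quantum systems," Comm. Math. Phys., 39 (1974).
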